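\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Subsampling Is Nearly Optimal for Noisy Template Matching:\\ A Tradeoff Between Bits and Adaptive Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Template matching by a subsampled circulant matrix compresses a random signal of length $N$ into $S$ bits and compares them with $T$ entries of the template, where $ST$ is $N$ up to logarithmic factors. We ask whether nonlinear summaries, adaptive reading or feedback can lower this product. Without noise they can, by a polynomial factor, through Pollard-type walks. We prove that any fixed amount of noise removes this gain. Consider an i.i.d.\ binary or Gaussian signal, with independent sign flips or Gaussian noise of a fixed positive level. Two terminals hold the signal and the template, read $T_1$ and $T_2$ entries adaptively, and send $S_1$ and $S_2$ bits in any number of rounds. If they locate the template with probability $2/3$, then $S_1T_2+S_2T_1=\Omega(N/\log^2N)$. Block subsampling attains $O(N\log N)$ for every $T_2$ from a sufficiently large multiple of $\log N$ up to the template length. The proof combines an exponential tail bound of Schramm--Steif type with a transport argument that removes the communication.
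\end{abstract}

\noindent\textbf{Keywords:} Template matching, Subsampling, Lower bound, Adaptive queries, Noise sensitivity

\section{Introduction}

Template matching locates a given sequence inside a longer one. In the form used for code synchronization, the signal $\bm{x}\in\R^N$ is random, the template $\bm{t}\in\R^K$ is a possibly noisy copy of
\begin{equation}\label{eq:window}
[x_m,x_{m+1},\dots,x_{m+K-1}],
\end{equation}
and the task is to find $m$. Hsieh, Lu and Pei \cite{HLP} fold a binary signal into two vectors of length $O(K)$ and correlate these with the template. For a noiseless template they prove that this succeeds once $K^2/\log K$ exceeds a constant times $N$. They study noise by simulation.

Two quantities govern such a method. One is the number $S$ of bits kept from the signal. The other is the number $T$ of template entries that are read, which bounds the matching time from below. In \cite{HLP} we have $S=O(K\log N)$ and $T=K$, so $ST=O(N\log^2N)$ at the threshold $K=\Theta(\sqrt{N\log N})$. However, the summary there is linear, the entries are read in a fixed order, and information flows in only one direction. Earlier work bears on these restrictions as follows.
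\begin{enumerate}
\item[$\bullet$] Downsampling and sketching \cite{HAKI,AHIK,BJKK}: Folding speeds up GPS synchronization \cite{HAKI}, and a noisy shift can be found in sublinear time \cite{AHIK}. Sketches for approximate matching need about $N/K$ bits \cite{BJKK}. That bound does not grow when the decoder reads only a part of the template.
\item[$\bullet$] Adaptive walks \cite{Pollard,BL,CK,Boyle}: If the values just read decide where to read next, two walks on the same data merge. For the generic discrete logarithm with preprocessing, a noiseless hidden-shift problem, this gives $ST^2\approx N$, which is optimal \cite{BL,CK}. Boyle et al.\ \cite{Boyle} use such walks to find a noiseless shift between two strings with logarithmic communication and about $\sqrt N$ probes.
\item[$\bullet$] Bounds in other models \cite{DKM,HLPS}: The closest result is due to Dinur, Keller and Marmor \cite{DKM}. For discrete logarithms they bound the success probability by $O((ST+T^2)/N)$ when the queries are \emph{non-adaptive}. Hadar et al.\ \cite{HLPS} bound what interactive communication reveals about a correlation, with no limit on the entries read.
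\end{enumerate}

In this paper we show that, for the random signals and noise models of Section~\ref{sec:not}, every fixed positive noise level forces $ST=\Omega(N/\log^2N)$. Thus, under noise, the product in \cite{HLP} cannot be lowered by more than a factor $O(\log^4N)$. The result differs from the bounds above in two ways. (1) The probes are fully adaptive. An argument that is also valid without noise cannot go beyond $ST^2\approx N$, and to our knowledge no bound of the form $ST\approx N$ was known for adaptive probes under noise. (2) The two sides may interact for any number of rounds, and the bound is then $S_1T_2+S_2T_1=\Omega(N/\log^2N)$.

We also give two constructions, both built from standard ideas. The first shows that the bound is tight up to $O(\log^3N)$. The second shows that noise is necessary. At the summary size used in \cite{HLP}, about $N^{1/4}$ template entries suffice without noise, whereas about $N^{1/2}$ are needed with noise.

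\section{Notations}\label{sec:not}

Indices of the signal are taken modulo $N\ge2$, we assume $K\le N$, and $m$ is uniform in $\mathbb{Z}_N$. The letters $C,C_0$ denote absolute constants, and $C$ may change from line to line. We write $\gamma$ for the standard Gaussian measure in any dimension, and $\Phi,\varphi$ for the standard normal distribution function and density. The Euclidean norm of a vector or tensor is $|\cdot|$, and the $L^q$ norm of a function or random variable is $\|\cdot\|_q$. Two standard Gaussian vectors are \emph{$\rho$-correlated} if their coordinate pairs are independent and jointly Gaussian with correlation $\rho$. For $0<\rho<1$ we put
\[
\nu=\sqrt{1-\rho^2},\qquad \kappa=\rho/\nu,\qquad \Lambda=(1+\kappa^2\ln N)^2 .
\]

\smallskip\noindent\textbf{Sources.} We consider three models, each with an associated value of $\rho$.
\begin{enumerate}
\item[(G)] $\bm{x}\sim\gamma$ and $t_j=\rho x_{m+j}+\nu z_j$, with independent standard Gaussians $z_j$.
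\item[(B)] $\bm{x}$ is uniform in $\{\pm1\}^N$, and $\bm{t}$ is the window \eqref{eq:window} with each sign flipped independently with probability $\eta\in(0,1/2)$. We set $\rho=\cos(\pi\eta)$.
\item[(A)] $\bm{x}$ is uniform in $\{\pm1\}^N$ and $\bm{t}$ is the window \eqref{eq:window}. Independent $N(0,\sigma^2)$ noise, $\sigma>0$, is then added either to the signal, as in the experiments of \cite{HLP}, or to the template. We set $\rho=\cos(\pi\Phi(-2/\sigma))$.
\end{enumerate}

\noindent\textbf{Protocols.} Terminal 1 has access to the signal and terminal 2 to the template. Terminal $i$ reads (\emph{probes}) at most $T_i$ entries and sends at most $S_i$ bits. The bits exchanged so far determine who speaks next and when the exchange ends. Each probe and each bit may depend on everything that the terminal has seen. Computation and shared randomness are free, and all maps are measurable. At the end a designated terminal outputs $\hat m$. A protocol is \emph{one-way} if $S_2=0$, and we then write $S=S_1$ and $T=T_2$.

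\smallskip\noindent\textbf{Probing rules.} A probing rule is a randomized algorithm that reads entries of $W\in\R^N$ adaptively. Its \emph{trace} $\tau$ consists of its random seed, the set $Q$ of positions read and the values there. Its \emph{revealment} \cite{SS} is $\max_i\Pr[i\in Q]$ for $W\sim\gamma$.

\section{Proposed Lower Bound}

A walk is useful because, on a fixed signal, it is drawn to the same few positions from many starting points. The key idea is to show that under noise no rule behaves in this way. The proof has four steps.
\begin{enumerate}
\item Reduction: It suffices to treat the Gaussian model (Section~\ref{ss:red}).
\item Resampling: Redrawing the entries that a rule has read changes a smooth function very little (Section~\ref{ss:res}).
\item Spreading: Even given the clean signal, no position of its noisy copy is read much more often than the revealment (Section~\ref{ss:spread}).
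\item Removing the communication: The terminals can imitate the protocol in silence by slightly altering the values they read. Only alterations at positions read by both terminals matter (Section~\ref{ss:silent}).
\end{enumerate}
Section~\ref{ss:main} combines these steps.

\subsection{Reduction to Gaussian signals}\label{ss:red}

\begin{theorem}\label{thm:red}
Every protocol for model (G), (B) or (A) yields a deterministic protocol for model (G), with the associated $\rho$ and $K=N$, that has the same budgets and at least the same success probability.
\end{theorem}
\begin{proof}
A longer template can be truncated, so we may take $K=N$. Let $(X,Y)$ be a scalar $\rho$-correlated pair. The signs of $X$ and $Y$ differ with probability $\arccos(\rho)/\pi$, independently of the sign of $X$. Taking signs therefore turns (G) into (B).

For (A), put $\epsilon=\operatorname{sign}X$. We need a random map of $Y$ whose law given $\epsilon$ is $N(\epsilon,\sigma^2)$. By Blackwell's theorem for two hypotheses \cite{Blackwell}, it exists if at every level some test of $\epsilon=-1$ against $\epsilon=1$ based on $Y$ is at least as powerful as the best test based on $N(\epsilon,\sigma^2)$. The latter has power $\Phi(\Phi^{-1}(p)+d)$ at level $p$, where $d=2/\sigma$.

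Write $Y/\nu=\epsilon\kappa|X|+Z$ with $Z$ standard normal. The test $Y/\nu>c$ has level $p(c)=\E\Phi(-\kappa|X|-c)\le\Phi(-c)$ and power $q(c)=\E\Phi(\kappa|X|-c)$. We have
\[
q(c)-\Phi(d-c)=e^{-c^2/2}\int_0^\infty\bigl(\Pr[\kappa|X|>v]-\one_{v<d}\bigr)\varphi(v)e^{cv}\,dv .
\]
The integral vanishes at $c=0$, because $q(0)=1-\arccos(\rho)/\pi=\Phi(d)$. The bracket is nonpositive for $v<d$ and nonnegative for $v>d$. For $c\ge0$, replacing $e^{cv}$ by $e^{cd}$ can only decrease the integral, so the integral is nonnegative. Hence $\Phi^{-1}(q(c))-\Phi^{-1}(p(c))\ge d$ for $c\ge0$. The left side is even in $c$, since $p(-c)=1-q(c)$, and $p(c)$ takes all values in $(0,1)$. So the map exists. By symmetry the noise may be placed on either side.

In each case one probe simulates one probe. Finally, we fix all random seeds at values for which the success probability is at least its average.
\end{proof}

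\subsection{Resampling the entries that were read}\label{ss:res}

For $u\in L^2(\gamma)$, let $u_k$ be its projection onto the span of the orthonormal Hermite polynomials $H_{\bm{k}}$ of total degree $k$. The next proof is the top-degree argument of Schramm and Steif \cite{SS}, adapted to resampling in Gaussian space.

\begin{theorem}\label{thm:res}
Run a probing rule of revealment at most $\delta$ on $W\sim\gamma$. Let $\widetilde W$ be $W$ with the entries in $Q$ redrawn independently. Then $\widetilde W\sim\gamma$ is independent of $\tau$, and every $u\in L^2(\gamma)$ satisfies
\[
\|u(W)-u(\widetilde W)\|_2\le\sqrt{2\delta}\,\sum_{k\ge1}\sqrt k\,\|u_k\|_2 .
\]
\end{theorem}
\begin{proof}
Given $\tau$, the unread entries are independent standard Gaussians. This proves the first claim.

Write $u_k=\sum c_{\bm k}H_{\bm k}$ and condition on $\tau$. Then $W_Q$ is fixed and $W$ agrees with $\widetilde W$ outside $Q$. So $u_k(W)$ is a polynomial in $\widetilde W$. It equals the sum of the terms $c_{\bm k}H_{\bm k}(\widetilde W)$ whose support misses $Q$, plus a polynomial of degree below $k$. By orthogonality,
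\[
\E[u_k(W)u_k(\widetilde W)]=\sum c_{\bm k}^2\Pr[\operatorname{supp}\bm k\cap Q=\emptyset]\ge(1-k\delta)\|u_k\|_2^2 .
\]
Thus $\|u_k(W)-u_k(\widetilde W)\|_2^2\le2k\delta\|u_k\|_2^2$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Noise spreads the probes}\label{ss:spread}

The Schramm--Steif inequality controls second moments under noise. We need to control all $N$ positions at once, which requires a much stronger tail bound. We obtain it by applying Theorem~\ref{thm:res} to the square root of a likelihood ratio.

\begin{theorem}\label{thm:spread}
Let $U,W\in\R^N$ be $\rho$-correlated with $0<\rho<1$. Run a probing rule of revealment at most $\delta$ on $W$, with a seed independent of $(U,W)$. Put $\delta_i(U)=\Pr[i\in Q\mid U]$. Then, for every $i$ and every $s\ge1$,
\[
\Pr\bigl[\delta_i(U)>C_0(1+\kappa^2s)^2\,\delta\bigr]\le e^{-s}.
\]
\end{theorem}
\begin{proof}
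Let $\mathcal E\subset\R^N$ be any set with $\gamma(\mathcal E)\ge e^{-s}$. It suffices to show that the average of $\delta_i$ over $\mathcal E$ is at most $C_0(1+\kappa^2s)^2\delta$. Define
\[
g=1+\frac{\one_{\mathcal E}}{\gamma(\mathcal E)},\qquad h(y)=\E\,g(\rho y+\nu Z),\qquad u=\sqrt h,
\]
where $Z\sim\gamma$. Then $1\le g\le e^{2s}$, $h(W)=\E[g(U)\mid W]$ and $\|u\|_2^2=2$.

First we bound the derivatives of $u$. Differentiating the Gaussian kernel gives
\[
\nabla^rh(y)=\kappa^r\,\E[g(\rho y+\nu Z)\,\mathsf H_r(Z)],
\]
where $\mathsf H_r$ is the Hermite tensor of order $r$. For a symmetric tensor $B$ with $|B|=1$, the polynomial $\langle B,\mathsf H_r\rangle$ has degree $r$ and $L^2$ norm $\sqrt{r!}$. Gaussian hypercontractivity \cite[Ch.~5]{Janson} states that $\|f\|_q\le(q-1)^{r/2}\|f\|_2$ for polynomials $f$ of degree $r$ and $q\ge2$. Take $q=2s$, with conjugate exponent $q'$. Since $h\ge1$,
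\[
\|g(\rho y+\nu Z)\|_{q'}\le(\sup g)^{1/q}h(y)^{1/q'}\le e\,h(y).
\]
With $\lambda=\kappa\sqrt s$, H\"older's inequality now gives $|\nabla^rh|\le C\lambda^rh$ pointwise for $r=1,2,3$. By the chain rule, $\nabla^ru/u$ is a fixed linear combination of tensor products of terms $\nabla^jh/h$ whose orders sum to $r$. Hence $|\nabla^ru|\le C\lambda^ru$ for $r=1,2,3$.

Next we pass to Hermite coefficients. We use the identities
\[
\int|\nabla^ru|^2d\gamma=\sum_kk(k-1)\cdots(k-r+1)\|u_k\|_2^2
\]
and $k^3=k(k-1)(k-2)+3k(k-1)+k$. With $k_0=\lceil1+\lambda^2\rceil$ they give $\sum_kk^3\|u_k\|_2^2\le Ck_0^3$. Splitting at $k_0$ and applying Cauchy--Schwarz to each part,
\[
\sum_{k\ge1}\sqrt k\,\|u_k\|_2\le k_0\|u\|_2+\Bigl(\sum_{k>k_0}k^{-2}\Bigr)^{1/2}\Bigl(\sum_kk^3\|u_k\|_2^2\Bigr)^{1/2}\le C(1+\kappa^2s).
\]

Finally, the event $\{i\in Q\}$ depends only on $W$ and the seed. Therefore
\[
\E[\delta_i(U)\mid U\in\mathcal E]\le\E[\one_{i\in Q}\,g(U)]=\|\one_{i\in Q}\,u(W)\|_2^2 .
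\]
By Theorem~\ref{thm:res}, including the independence of $\widetilde W$ and $\tau$,
\[
\|\one_{i\in Q}\,u(W)\|_2\le\|\one_{i\in Q}\,u(\widetilde W)\|_2+\|u(W)-u(\widetilde W)\|_2\le\sqrt{2\delta}+C(1+\kappa^2s)\sqrt\delta .
\]
Squaring gives the required bound.
\end{proof}

\subsection{Removing the communication}\label{ss:silent}

Fix a deterministic protocol in model (G) with $K=N$. By adding probes at the end, we may assume that terminal $i$ reads exactly $T_i\le N$ distinct entries. The \emph{record} $\omega$ consists of $m$ and the two sequences of values read, which lie in $\R^{T_1}$ and $\R^{T_2}$. It determines the transcript $\Pi$, the probed sets $Q_1,Q_2$ and the output.

Let $P$ be the law of $\omega$. Let $P_0$ be its law when $\bm x$, $\bm t$ and $m$ are independent. Under $P_0$ the two sequences of values are independent standard Gaussian vectors. The sequences that produce a transcript $\Pi$ form a product set $A_\Pi\times B_\Pi\subset\R^{T_1}\times\R^{T_2}$. We consider only transcripts of positive probability. For a fixed second sequence at most $2^{S_1}$ transcripts are possible, and their sets $A_\Pi$ partition $\R^{T_1}$. A distribution on $2^{S_1}$ points has entropy at most $S_1\ln2$, so
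\begin{equation}\label{eq:ent}
\E_{P_0}\ln\frac1{\gamma(A_\Pi)}\le S_1\ln2 .
\end{equation}

We use Talagrand's transport inequality in its triangular form \cite{Talagrand,BKM}. If $\gamma(A)>0$, there is a map $G_A$ that sends $\gamma$ to the conditional law $\gamma(\cdot\mid A)$, whose $r$-th coordinate depends only on the first $r$ input coordinates, and that satisfies
\begin{equation}\label{eq:tal}
\int|G_A(\xi)-\xi|^2\,d\gamma(\xi)\le2\ln\frac1{\gamma(A)} .
\end{equation}
This map matches conditional quantiles one coordinate at a time. It is one-to-one outside a null set, because the conditional laws have no atoms.

\smallskip\noindent\textbf{The silent experiment.} Draw three independent objects: a transcript $\Pi$ with its law under $P_0$, a uniform $m$, and a $\rho$-correlated pair $(U,W)$ in $\R^N$. Put $V_j=W_{m+j}$. Both terminals are given $\Pi$ and do not communicate.

Terminal 1 probes $U$. It replaces the $r$-th value read by the $r$-th coordinate of $G_{A_\Pi}$ applied to the values read, which is possible because the map is triangular. It chooses its next probe as the protocol prescribes for $\Pi$ and the replaced values. Terminal 2 does the same with $V$ and $G_{B_\Pi}$.

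Let $\bm a,\bm b\in\R^N$ be the alterations, so that the replaced values are $U_i+a_i$ and $V_j+b_j$. We set $\bm a=0$ outside $Q_1$ and $\bm b=0$ outside $Q_2$. The vector $\bm a$ is a function of $(\Pi,U)$, and $\bm b$ is a function of $(\Pi,V)$. The values read by terminal 1 form a standard Gaussian vector independent of $\Pi$. After averaging over $\Pi$, the replaced values are also standard Gaussian. Together with \eqref{eq:ent} and \eqref{eq:tal}, this gives
\begin{equation}\label{eq:mom}
\E|\bm a|^2\le2S_1\ln2,\qquad\E|\bm a|^4\le CN^2 .
\end{equation}
The same holds for $\bm b$ with $S_2$. Define the common positions and the alterations on them by
\[
J=\{j\in Q_2:\ m+j\in Q_1\},\qquad\alpha=\E\sum_{j\in J}a_{m+j}^2,\qquad\beta=\E\sum_{j\in J}b_j^2 .
\]

\begin{theorem}\label{thm:silent}
The success probability of the original protocol satisfies
\[
P[\hat m=m]\le\frac2N+\kappa^2(\alpha+\beta)+\frac{2\rho}{\nu^2}\sqrt{\alpha\beta}.
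\]
\end{theorem}
\begin{proof}
Let $P'$ be the law of the record formed by $m$ and the replaced values in the silent experiment. These values lie in $A_\Pi\times B_\Pi$, so the record has transcript $\Pi$. Its output is a function of $(\Pi,U)$ or of $(\Pi,V)$, and each of these pairs is independent of $m$. Thus $P'[\hat m=m]=1/N$.

We compare $P$ and $P'$ through their densities with respect to $P_0$. A scalar $\rho$-correlated pair has density
\[
M(u,v)=\frac1\nu\exp\frac{2\rho uv-\rho^2u^2-\rho^2v^2}{2\nu^2}
\]
with respect to an independent pair, and $M$ integrates to $1$ against $\gamma$ in each argument. Integrating out the unread entries gives
\[
\frac{dP}{dP_0}=\prod_{j\in J}M(x_{m+j},t_j).
\]
If $U$ and $W$ were independent, the silent experiment would produce exactly $P_0$. Moreover, its record determines $\Pi$, and hence, by injectivity, the values actually read. The same integration therefore gives
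\[
\frac{dP'}{dP_0}=\prod_{j\in J}M(U_{m+j},V_j),
\]
regarded as a function of the record. Hence the relative entropy $D=D(P'\|P)$ equals
\[
D=\E\sum_{j\in J}\bigl[\ln M(U_{m+j},V_j)-\ln M(U_{m+j}+a_{m+j},V_j+b_j)\bigr],
\]
where the expectation is over the silent experiment. Direct expansion gives
\[
\ln M(u,v)-\ln M(u+a,v+b)=-\frac\rho{\nu^2}\bigl[a(v-\rho u)+b(u-\rho v)\bigr]+\frac{\kappa^2}2(a^2+b^2)-\frac\rho{\nu^2}ab .
\]

The terms linear in $a$ and $b$ contribute nothing. Indeed, since $\bm a$ vanishes outside $Q_1$, the first of them sums to a multiple of
\[
\sum_j\one_{j\in Q_2}\,a_{m+j}\,(V_j-\rho U_{m+j}).
\]
Condition on $(\Pi,m,U)$. Then $\bm a$ is fixed, and the variables $V_j-\rho U_{m+j}$ are independent and centered. Whether $j\in Q_2$ does not depend on $V_j$, because this is decided before $V_j$ is read. So each summand has mean zero. The term linear in $b$ is treated in the same way, by conditioning on $(\Pi,m,V)$. By Cauchy--Schwarz,
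\[
D\le\frac{\kappa^2}2(\alpha+\beta)+\frac\rho{\nu^2}\sqrt{\alpha\beta}.
\]

Finally, $\int(\sqrt{dP}-\sqrt{dP'})^2\le D$. The triangle inequality on the event $\{\hat m=m\}$ gives $P[\hat m=m]^{1/2}\le N^{-1/2}+D^{1/2}$. Hence $P[\hat m=m]\le2/N+2D$.
\end{proof}

\subsection{The tradeoff and its applications}\label{ss:main}

\begin{theorem}\label{thm:main}
In each of the models (G), (B) and (A), and for every $K\le N$, every protocol satisfies
\begin{equation}\label{eq:main}
\Pr[\hat m=m]\le\frac2N+\frac{C\rho\,(1+\kappa^2\ln N)^2}{1-\rho^2}\cdot\frac{S_1T_2+S_2T_1}N .
\end{equation}
If $S_1=0$ or $S_2=0$, the factor $\rho$ in the numerator can be replaced by $\rho^2$. In particular, for a fixed noise level, success probability $2/3$ requires
\[
S_1T_2+S_2T_1=\Omega(N/\log^2N).
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:red} we are in the setting of Section~\ref{ss:silent}. We claim that
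\begin{equation}\label{eq:alpha}
\alpha\le C\Lambda\,S_1T_2/N .
\end{equation}
If $S_1=0$, then $\bm a=0$ by \eqref{eq:mom}. If $T_2=0$, then $J$ is empty. So assume $S_1T_2\ge1$.

Fix $\Pi$ and consider the following probing rule on $W$. Its seed is $m$, and it runs the silent terminal 2 on $V_j=W_{m+j}$. It reads the set $m+Q_2$. Since $V$ is independent of $m$, so is $Q_2$. Each position is therefore read with probability exactly $T_2/N$.

Put $\delta_i=\Pr[i\in m+Q_2\mid\Pi,U]$. Apply Theorem~\ref{thm:spread} with $s=5\ln N$ and take a union bound over $i$. Outside an event of probability at most $N^{-4}$ we have $\max_i\delta_i\le C\Lambda T_2/N$. On that event we use $\delta_i\le1$ and Cauchy--Schwarz. Since $\bm a$ is a function of $(\Pi,U)$,
\[
\alpha=\E\sum_ia_i^2\delta_i\le\frac{C\Lambda T_2}N\,\E|\bm a|^2+N^{-2}\bigl(\E|\bm a|^4\bigr)^{1/2}.
\]
Now \eqref{eq:mom} gives \eqref{eq:alpha}. Exchanging the terminals and replacing $m$ by $-m$ gives $\beta\le C\Lambda S_2T_1/N$.

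Substitute both bounds in Theorem~\ref{thm:silent} and use $2\sqrt{\alpha\beta}\le\alpha+\beta$. This proves \eqref{eq:main}. If $S_1=0$ or $S_2=0$, then $\alpha\beta=0$, and only the term with $\kappa^2=\rho^2/(1-\rho^2)$ remains.
\end{proof}

We list some consequences, all for success probability $2/3$ and large $N$.
\begin{enumerate}
\item[$\bullet$] Summarizing the signal: At fixed noise, a decoder that holds any $S$-bit summary of the signal must read $\Omega(N/(S\log^2N))$ template entries, however long the template is.
\item[$\bullet$] Summarizing the template: At fixed noise, a receiver that keeps any $S$ bits about the template must read $\Omega(N/(S\log^2N))$ signal entries.
\item[$\bullet$] Bounded memory: Suppose that a single processor has $S$ bits of state, makes $T$ probes, and switches at most $r$ times between the two sequences. Sending the state at each switch, and once at the end, gives a protocol. At fixed noise, therefore, $(r+1)ST=\Omega(N/\log^2N)$.
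\item[$\bullet$] Weak signals: If $\rho^2\le1/\ln N$, one-way protocols need $ST=\Omega(N/\rho^2)$.
\item[$\bullet$] Rare flips: In model (B) we have $1-\rho^2\ge4\eta^2$, so $S_1T_2+S_2T_1=\Omega(\eta^6N/\log^2N)$. This is $N^{1-o(1)}$ whenever $\eta\ge N^{-o(1)}$.
\end{enumerate}
The proof uses only the group structure of $\mathbb Z_N$. It therefore also covers two-dimensional cyclic shifts of an image with $N$ pixels.

\section{Matching Constructions}

We now test Theorem~\ref{thm:main} against two one-way protocols for model (B), where we also allow $\eta=0$. Both use the following fact.

If $\ell\le N/2$ and $d\not\equiv0\pmod N$, then for any $p$ the products $x_{p+i}x_{p+d+i}$, $0\le i<\ell$, are independent uniform signs. Indeed, a cycle among the edges $\{p+i,p+d+i\}$ would require a whole coset of the subgroup generated by $d$ to lie in an arc of $\ell$ points. Such a coset needs an arc of more than $N/2$ points, so the edges form a forest. Independent flips preserve the conclusion.

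\subsection{Block subsampling}

\begin{theorem}\label{thm:block}
In model (B) let $\theta=1-2\eta$ and $\ell=\lceil16\theta^{-2}\ln N\rceil$. For every $T$ with $2\ell\le T\le K$, there is a one-way protocol that reads $T$ template entries non-adaptively, sends $S\le3\ell N/T$ bits, and succeeds with probability at least $1-1/N$.
\end{theorem}
\begin{proof}
Let $L=T-\ell+1\ge T/2$. Terminal 1 sends the blocks of length $\ell$ that start at the multiples of $L$ in $[0,N)$. This takes $\ell\lceil N/L\rceil\le3\ell N/T$ bits. Terminal 2 reads $t_0,\dots,t_{T-1}$. For each candidate $k$ it picks an offset $0\le o<L$ such that a block starts at $k+o$, and computes
\[
\sum_{i=0}^{\ell-1}t_{o+i}\,x_{k+o+i}.
\]
It outputs a candidate with the largest score.

Each score is a sum of $\ell$ independent signs. These have mean $\theta$ if $k=m$ and mean $0$ otherwise. By Hoeffding's inequality, each score fails to lie strictly on the correct side of $\theta\ell/2$ with probability at most $e^{-\theta^2\ell/8}\le N^{-2}$. A union bound over $k$ finishes the proof.
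\end{proof}

Taking signs extends this protocol to models (G) and (A). At fixed noise it gives $ST=O(N\log N)$, so Theorem~\ref{thm:main} is tight up to $O(\log^3N)$ over this whole range of $T$. For $\rho^2\le1/\ln N$ we have $\theta=\Theta(\rho)$, and the gap is only $O(\log N)$.

\subsection{Walks when the noise is very small}

The second protocol adapts Pollard's kangaroo method with preprocessing \cite{Pollard,BL,CK,Boyle} to a window of length $K$. Let $\ell=\lceil3\log_2N\rceil$. The \emph{label} of a position is the block of $\ell$ entries that starts there. The parameters are integers $w,R\ge1$, and $L=4w^2$. A shared random function $F:\{\pm1\}^\ell\to\{1,\dots,w\}$ defines a walk, which advances by $F$ of its current label.

\begin{center}
\begin{tabular}{p{0.9\linewidth}}
\hline
\textbf{Algorithm 1} Template matching by walks\\
\hline
\textbf{Input:} $\bm x\in\{\pm1\}^N$, $\bm t\in\{\pm1\}^K$;\quad\textbf{Output:} $\hat m$\\
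\hline
01. From each multiple $p$ of $RL$ in $[0,N)$, terminal 1 walks on $\bm x$ until it first reaches a position $p^*\ge p+L$. It sends this \emph{landmark} $p^*$ (modulo $N$) and its label.\\
02. From each of $0,L,\dots,(R-1)L$, terminal 2 walks on $\bm t$ for $36w$ steps.\\
03. If the label at a visited position $j$ equals that of a landmark $p^*$, it outputs $\hat m=p^*-j \bmod N$.\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm:walk}
Suppose that $K\ge36Rw^2+\ell$ and $0\le\eta\le1/(400w\ell)$. Then Algorithm 1 succeeds with probability at least $2/3$, using
\[
S=O\Bigl(\frac{N\log N}{Rw^2}\Bigr)\qquad\text{and}\qquad T=O(Rw\log N).
\]
\end{theorem}
\begin{proof}
The costs are immediate, and the condition on $K$ keeps the walks of terminal 2 inside the template. It also implies $N\ge37$ and $\ell\le N/2$.

By the fact above and a union bound, two properties hold except with probability $2N^22^{-\ell}\le2/N$. All labels of $\bm x$ are distinct, and the label of $\bm t$ at any $j$ differs from every label of $\bm x$ except possibly the one at $m+j$. Then any match in Step 03 is correct. Given a signal with distinct labels, the steps at different positions are independent and uniform.

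Some starting point $p$ of Step 01 lies in $[m,m+RL)$, after adding $N$ to it if necessary. Hence one walk of Step 02 starts at a template position corresponding to a signal position $q\in(p-L,p]$. Consider the noiseless walk on $\bm x$ from $q$, and run it until it enters $[p,p+w)$.

From then on, always advance whichever of the walks from $p$ and $q$ is behind. Their distance stays below $w$. Until they meet, each move uses a new label and lands on the other walk with probability $1/w$. At least $L/w=4w$ moves are needed for the rear walk to reach $p+L$. So, except with probability $(1-1/w)^{4w}\le e^{-4}$, the walks merge and the walk from $q$ visits $p^*$.

We have $p^*-q<2L+w\le9w^2$. The sum of $36w$ steps has mean at least $18w^2$ and variance at most $3w^3$. By Chebyshev's inequality it is below $9w^2$ with probability at most $1/27$. Finally, these steps involve at most $37w\ell$ template entries, and one of them is flipped with probability at most $37/400$. The four failure probabilities sum to less than $1/3$.
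\end{proof}

For $\eta=0$ and $R=1$ this gives $ST^2=O(N\log^3N)$. More generally, if $K\ge C\log N$ and $\eta\le1/(400\ell)$, the largest admissible $w$ with $R=1$ gives
\[
ST=O\bigl(N\log^2N\,(K^{-1/2}+\eta\log N)\bigr).
\]
Thus, for $K=N^{\Omega(1)}$, a polynomial saving over $ST=N$ is possible when $\eta$ is polynomially small. By Theorem~\ref{thm:main} it is impossible when $\eta\ge N^{-o(1)}$. Table~\ref{tab} compares the results at the operating point of \cite{HLP}.

\begin{table}[h]
\centering
\caption{One-way matching of a random binary signal with $K=\Theta(\sqrt{N\log N})$, the constant being large enough for \cite{HLP}.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
Method & Flip rate & Summary bits $S$ & Template entries $T$\\
\hline
Folding \cite{HLP} & $0$ & $O(N^{1/2}\log^{3/2}N)$ & $O(N^{1/2}\log^{1/2}N)$\\
Walks (Theorem~\ref{thm:walk}) & $0$ & $O(N^{1/2}\log^{1/2}N)$ & $O(N^{1/4}\log^{5/4}N)$\\
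Blocks (Theorem~\ref{thm:block}) & fixed in $(0,\frac12)$ & $O(N^{1/2}\log^{1/2}N)$ & $O(N^{1/2}\log^{1/2}N)$\\
Any method (Theorem~\ref{thm:main}) & fixed in $(0,\frac12)$ & $O(N^{1/2}\log^{3/2}N)$ & $\Omega(N^{1/2}/\log^{7/2}N)$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}

For i.i.d.\ binary or Gaussian signals under a fixed level of sign-flip or Gaussian noise, the product of bits sent and entries read must be $N$ up to logarithmic factors. Nonlinear summaries, adaptive probes and interaction do not change this, although adaptive probes give a polynomial gain without noise. The bound counts bits and probes, and it does not limit the arithmetic cost of forming a summary. We have not closed the $\log^3N$ gap at fixed noise. The exact dependence on a vanishing flip rate also remains open, since the lower bound scales as $\eta^6$ and the construction as $\eta$.

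\begin{thebibliography}{99}\small
\bibitem{HLP} S.-H. Hsieh, C.-S. Lu, and S.-C. Pei, ``Fast template matching by subsampled circulant matrix,'' arXiv:1509.04863, 2015.
\bibitem{HAKI} H. Hassanieh, F. Adib, D. Katabi, and P. Indyk, ``Faster GPS via the sparse Fourier transform,'' in \emph{MobiCom}, 2012.
\bibitem{AHIK} A. Andoni, H. Hassanieh, P. Indyk, and D. Katabi, ``Shift finding in sub-linear time,'' in \emph{SODA}, 2013.
\bibitem{BJKK} Z. Bar-Yossef, T. S. Jayram, R. Krauthgamer, and R. Kumar, ``The sketching complexity of pattern matching,'' in \emph{APPROX-RANDOM}, 2004.
\bibitem{Pollard} J. M. Pollard, ``Monte Carlo methods for index computation (mod $p$),'' \emph{Math. Comp.}, vol. 32, 1978.
\bibitem{BL} D. J. Bernstein and T. Lange, ``Non-uniform cracks in the concrete: the power of free precomputation,'' in \emph{ASIACRYPT}, 2013.
\bibitem{CK} H. Corrigan-Gibbs and D. Kogan, ``The discrete-logarithm problem with preprocessing,'' in \emph{EUROCRYPT}, 2018.
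\bibitem{Boyle} E. Boyle, I. Dinur, N. Gilboa, Y. Ishai, N. Keller, and O. Klein, ``Locality-preserving hashing for shifts with connections to cryptography,'' in \emph{ITCS}, 2022, arXiv:2201.03041.
\bibitem{DKM} I. Dinur, N. Keller, and A. Marmor, ``Non-adaptive cryptanalytic time-space lower bounds via a Shearer-like inequality for permutations,'' arXiv:2505.00894, 2025.
\bibitem{HLPS} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{STOC}, 2019.
\bibitem{SS} O. Schramm and J. E. Steif, ``Quantitative noise sensitivity and exceptional times for percolation,'' \emph{Ann. of Math.}, vol. 171, 2010.
\bibitem{Blackwell} D. Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol. 24, 1953.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{Talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
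\bibitem{BKM} V. I. Bogachev, A. V. Kolesnikov, and K. V. Medvedev, ``Triangular transformations of measures,'' \emph{Sb. Math.}, vol. 196, 2005.
\end{thebibliography}

\end{document}
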